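# Limit Laws of Stochastic Approximation Algorithms at Touch Points: Universality of Urn Models With Two Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which probability laws occur as limits of Pólya urns with multiple drawings and an integer replacement rule, under computable normalization. They are exactly the limit computable laws, that is, the weak limits of computable sequences of finite laws. Each one is the law of the almost sure limit of $(\log n)^\alpha(Z_n-\Theta)$, along a fixed direction, for a balanced urn with two draws, strictly positive replacements and a fixed (very large) number of colors. Here $\Theta$ is the only zero of the drift, is globally asymptotically stable, and has a singular Jacobian. For balanced, strictly positive urns we also characterize the limit laws of the proportion of a set of colors. Finally, almost sure convergence of such urns is undecidable, and in fact $\Pi^0_3$-complete, already with two draws and a fixed number of colors.

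## 1 Introduction

### 1.1 Stochastic Approximation Algorithms

A stochastic approximation algorithm [RM] is a recursion
$$Z_{n+1}=Z_n+\gamma_n\big(h(Z_n)+\text{noise}\big).$$
We take $\gamma_n\sim1/n$. Suppose that $Z_n$ converges to a zero $\Theta$ of the drift $h$ and that the eigenvalues of $-\nabla h(\Theta)$ have positive real parts. Real parts above $1/2$ produce Gaussian fluctuations [Ch], and real parts below $1/2$ produce almost sure limits after rescaling [MR, Zh].

Our starting point is the paper [LT], which develops these results in several dimensions and applies them to urns. It ends by asking for a limit theorem at a *touch point*, which we take to mean a zero with singular Jacobian. It also asks about the distribution, moments and continuity of the limit variables that it constructs. We determine which limit laws a theorem at a touch point must allow.

### 1.2 General Urn Models

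An urn contains balls of $d$ colors. At each step a sample of $m$ balls is drawn, inspected and returned. If its composition is $v$, a vector $R(v)\in\mathbb Z^d$ of balls is added. The sample is taken with or without replacement; we fix either scheme. The urn is *tenable* if every step can be carried out. We write $T_n$ for the number of balls, $Z_n$ for the vector of proportions, and $Z_n(\mathcal C)$ for the proportion of a set $\mathcal C$ of colors.

For irreducible urns with one draw, $Z_n$ converges to a Perron eigenvector [AK, Ja]. In the balanced case the limit variables attached to large eigenvalues have densities and are determined by their moments [CPS, Ma].

Much less is known for $m\ge2$. Two-color balanced urns converge [LMS], whereas three colors can fail to converge [LL]. Sufficient conditions for convergence are given in [LMS, MS]. Lasmar, Mailler and Selmi leave open the characterization, in terms of $R$, of the urns that converge to a constant independent of the initial composition [LMS, Section 1.5]. For two-color urn functions, Pemantle [P2] gave criteria for convergence to a touch point.

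### 1.3 Main Assumptions

We call an urn **positive** if it satisfies both of the following conditions.

**(A1)** It is balanced: $\sum_iR_i(v)=S$ for every $v$.

**(A2)** Every entry satisfies $R_i(v)\ge1$.

For $m=2$ we write $R(a,b)=R(b,a)$ for the replacement after drawing the colors $a,b$. With $\gamma_n=S/T_{n+1}$,
$$Z_{n+1}=Z_n+\gamma_n\big(h(Z_n)+\Delta_{n+1}+O(\gamma_n)\big),\qquad h(X)=\frac1S\sum_{a,b}X_aX_bR(a,b)-X. \tag{1}$$
The $\Delta_n$ are bounded martingale differences for the natural filtration $(\mathcal F_n)$. The term $O(\gamma_n)$ accounts for sampling without replacement.

**Definition 1.** A law $\mu$ on $\mathbb R$ is *limit computable* if some algorithm lists finitely supported laws $\mu_1,\mu_2,\dots$, with rational atoms and weights, that converge weakly to $\mu$. A real number is limit computable if it is the limit of a computable sequence of rationals. No rate of convergence is required.

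### 1.4 Aim of the Paper

The law of $Z_n$ can be computed, so a limit law of an urn under a computable normalization is limit computable. We prove that there is no other restriction.

Several related results are known.

- Polynomial differential equations started from suitable initial data simulate Turing machines [GCB].
- Stability of polynomial vector fields is undecidable [Ko, SLL].
- Population models compute algebraic numbers [AG, BFK] and also transcendental numbers [HH], in a large-population limit with controlled initial data.
- Closest in spirit, stochastic reaction networks decide exactly the limit computable predicates with probability one [CDS]. They do so by using exact counts of molecules.

These results do not give the almost sure behavior of a positive urn. Every color receives balls at every step, so exact counts cannot be used. The early draws also move the urn macroscopically, so we cannot choose the orbit of $X'=h(X)$ that it follows.

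Our proof has three ingredients. We realize a large class of polynomial fields with two draws and positive entries. We then restart a computation infinitely often, for longer and longer runs, so that the random start does not spoil it. Finally, we obtain an exact prescribed law by letting the urn compute the distribution of one of its own limit variables.

### 1.5 Notations and Organization of the Paper

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the basis vectors, and $\mathcal S_\nu$ for the probability simplex in $\mathbb R^\nu$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants. In almost sure estimates the constants may be random.

Sections 2 and 3 state the results. Section 4 contains two preliminary constructions, and Sections 5 and 6 contain the proofs. We end with examples and a discussion.

## 2 Main Results

**Theorem 1.** *There exist an integer $d$, a rational $\alpha>0$ and a nonzero vector $\mathbf v\in\mathbb Q^d$ such that, with $\Theta=(1/d,\dots,1/d)$, the following are equivalent for every law $\mu$ on $\mathbb R$.*

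1. *The law $\mu$ is limit computable.*
2. *There is a positive urn with $d$ colors and two draws, started with one ball of each color, such that*
$$(\log n)^\alpha\,(Z_n-\Theta)\longrightarrow W\mathbf v\quad\text{almost surely},\qquad W\sim\mu .$$
*Moreover, $\Theta$ is a touch point, is the only zero of $h$ in $\mathcal S_d$, and is globally asymptotically stable for $X'=h(X)$ on $\mathcal S_d$.*
3. *The law $\mu$ is the limit in distribution of $a_n(\langle c,Z_n\rangle-b_n)$ for some tenable urn, with any numbers of colors and draws, some computable vector $c$ and some computable real sequences $a_n,b_n$.*

The same freedom appears in the law of large numbers.

**Theorem 2.** *There exist an integer $d'$ and a set $\mathcal C\subset\{1,\dots,d'\}$ such that the following are equivalent for every law $\mu$ on $\mathbb R$.*

1. *The law $\mu$ is limit computable and has compact support in $(0,1)$.*
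2. *There is a positive urn with $d'$ colors and two draws, started with one ball of each color, such that $Z_n$ converges almost surely and $\lim Z_n(\mathcal C)$ has law $\mu$.*
3. *The law $\mu$ is the limit in distribution of the proportion of a nonempty proper set of colors in some positive urn, with any numbers of colors and draws.*

The number of draws is optimal. A positive urn with one draw has a deterministic limit and no touch point.

## 3 Application to the Convergence of Urn Models

A set of integers is $\Pi^0_3$ if it is defined by a formula $\forall\exists\forall$ followed by a decidable condition. It is $\Pi^0_3$-complete if, in addition, every $\Pi^0_3$ set reduces to it computably [Ro].

**Theorem 3.** *Consider positive urns with $d'$ colors and two draws, started with one ball of each color. The set of rules for which $Z_n$ converges almost surely is $\Pi^0_3$-complete. In particular, it is undecidable. The reduction uses only rules whose probability of convergence is $0$ or $1$ and is the same for every initial composition.*

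Thus no criterion for convergence can have fewer quantifier alternations than the Cauchy criterion.

**Corollary 4.** *For every limit computable $\beta\in(0,1)$ there is a positive rule with $d'$ colors and two draws such that $Z_n(\mathcal C)\to\beta$ almost surely from every initial composition. If $\beta$ is not computable, then $a_n(Z_n(\mathcal C)-\beta)$ is not tight for any computable sequence $a_n\to\infty$.*

## 4 Preliminaries

### 4.1 Polynomial Fields and Urns With Two Draws

Let $\theta$ be a rational interior point of $\mathcal S_\nu$. We consider fields
$$g_i(z)=\theta_i-z_i+z_i\varphi_i(z),\qquad \sum_iz_i\varphi_i(z)=0\ \text{ on }\mathcal S_\nu, \tag{2}$$
where the $\varphi_i$ are rational polynomials of degree at most $K$, with $K\ge1$. Fix an integer $C_0$. A nonzero linear map $\ell$, from the vectors of sum zero to a Euclidean space, is *admissible* if $|\ell g(z)|\le C_0|\ell(z-\theta)|$ on $\mathcal S_\nu$.

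The colors of the urn will be the words $a=a_0\cdots a_K$ on $\nu$ letters. For a vector $X$ indexed by words, $X^{[j]}$ denotes its marginal on the positions $0,\dots,j$. Let $N$ be the average of the identity matrix and the matrix with all entries $1/\nu$. It is invertible and doubly stochastic. Put
$$\chi(z)=Nz\otimes N^2z\otimes\cdots\otimes N^Kz,\qquad \iota(z)=z\otimes\chi(z),\qquad \|E\|^2=\sum_{j=0}^K64^{-j}|E^{[j]}|^2 .$$

Lowering the degree by means of product states is a familiar device, see for instance [BFK]. The matrix $N$ is what will give positivity.

**Lemma 1.** *From $g$, $K$ and $C_0$ one can compute a rational $\varepsilon>0$ and a positive rule with two draws, on the $\nu^{K+1}$ words, with the following properties.*

*(a) We have $h(\iota(z))=\varepsilon D\iota(z)g(z)$. Along a solution of $X'=h(X)$ in the simplex, $z=X^{[0]}$ and $E=X-\iota(z)$ satisfy*
$$\|E(t)\|\le e^{-3t/4}\|E(0)\|,\qquad z'=\varepsilon g(z)+O(\|E\|).$$

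*(b) Let $t_n=\varepsilon\sum_{j<n}\gamma_j$. For every initial composition there is almost surely a Lipschitz path $z(t)$, eventually in a compact subset of the interior of $\mathcal S_\nu$, such that*
$$Z_n=\iota(z(t_n))+O(e^{-t_n}),\qquad \dot z=g(z)+O(e^{-t}).$$

*(c) For each admissible $\ell$, almost surely, for all large $t$,*
$$\ell(z-\theta)\neq0\qquad\text{and}\qquad \ell\dot z=\ell g(z)+O\big(e^{-t}|\ell(z-\theta)|\big).$$

*Proof.* In this proof the constants $c,c_0,C$ do not depend on $\varepsilon$, $\ell$ or the initial composition. They can be computed from $g$, $K$ and $C_0$, so every smallness condition on $\varepsilon$ is effective.

*The rule.* Let $a,b$ be independent words with law $\iota(z)$. The $2K$ vectors $N^{-l}e_{a_l}$ and $N^{-l}e_{b_l}$, $1\le l\le K$, have mean $z$. They are independent of each other and of $(a_0,b_0)$.

Let $P$ be a polynomial of degree at most $2K$ in $z_1,\dots,z_{\nu-1}$. In each monomial, replace the $l$-th factor by the corresponding coordinate of the $l$-th of these vectors. This gives a function $\widehat P(a,b)$, linear in $P$, whose mean is $P(z)$. Define
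$$\begin{aligned}
P_{ij}(z)&=\varphi_i(z)(e_i-e_j)\otimes\chi(z)+e_i\otimes D\chi(z)g(z),\\
Q_0(a,b)&=e_{a_0}\otimes Ne_{b_0}\otimes\cdots\otimes Ne_{b_{K-1}},\\
Q_1(a,b)&=(\theta-e_{a_0})\otimes Ne_{b_0}\otimes\cdots\otimes Ne_{b_{K-1}}+\widehat P_{a_0b_0}(a,b).
\end{aligned}$$
The polynomial $P_{ij}$ has degree at most $2K$ and coordinate sum zero. It is supported on the words that begin with $i$ or $j$.

Let $Q$ be the symmetrization of $Q_0+\varepsilon Q_1$ in $(a,b)$. Its coordinates sum to one. On words beginning with $a_0$ or $b_0$, the symmetrization of $Q_0$ is at least $\frac12(2\nu)^{-K}$. On the other words only the term containing $\theta$ contributes, and it is positive. Hence $Q>0$ for small $\varepsilon$. We take $R=SQ$, where $S$ is a common denominator.

*Proof of (a).* Extend $Q_0,Q_1$ bilinearly. By (2) and the definition of $\widehat P$,
$$Q_1(\iota(z),\iota(z))=g(z)\otimes\chi(z)+z\otimes D\chi(z)g(z)=D\iota(z)g(z).$$
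For $z=X^{[0]}$ and $E=E(X)=X-\iota(z)$ we also have
$$Q_0(X,X)-X=-E+\mathcal NE,\qquad \mathcal NE=z\otimes N^{\otimes K}E^{[K-1]}.$$
Now $E^{[0]}=(\mathcal NE)^{[0]}=0$, and $(\mathcal NE)^{[j]}=z\otimes N^{\otimes j}E^{[j-1]}$ for $j\ge1$. Therefore $\|\mathcal NE\|\le\|E\|/8$. For small $\varepsilon$ it follows that
$$|h(X)^{[0]}-\varepsilon g(z)|\le C\varepsilon\|E\|,\qquad \|DE(X)h(X)+E\|\le\|E\|/4 . \tag{3}$$
This proves (a).

*Proof of (b).* Put $z_n=Z_n^{[0]}$ and $E_n=E(Z_n)$. By (1), (3) and Taylor's formula,
$$\mathbb E\big(\|E_{n+1}\|^2\mid\mathcal F_n\big)\le(1-\tfrac34\gamma_n)^2\|E_n\|^2+C\gamma_n^2 .$$
Since $n\gamma_n\to1$, Chung's lemma [Ch] gives the first bound below. The second holds because $n^{2/3}\|E_n\|^2$ is eventually a supermartingale up to summable terms:
$$\limsup n\,\mathbb E\|E_n\|^2\le C,\qquad E_n=O(n^{-1/3})\ \text{ almost surely}. \tag{4}$$
Furthermore,
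$$z_{n+1}=z_n+\gamma_n\big(\varepsilon g(z_n)+\beta_n+\Delta^{[0]}_{n+1}\big),\qquad |\beta_n|\le C\varepsilon\|E_n\|+C/n. \tag{5}$$

The series $\sum j^{1/3}\gamma_j\Delta_{j+1}$ converges almost surely. By Abel summation and (4), the tail $\sum_{j\ge n}\gamma_j(\beta_j+\Delta^{[0]}_{j+1})$ is $O(n^{-1/3})$. Let $z(t_n)$ be $z_n$ plus this tail, and interpolate linearly. On $(t_n,t_{n+1})$,
$$\dot z=g(z_n)=g(z)+O(n^{-1/3}). \tag{6}$$
By (2), $\dot z_i\ge\theta_i-C|z_i|-o(1)$, so $\liminf z_i\ge c_0>0$. As $t_n=\varepsilon\log n+O(1)$, part (b) follows if $\varepsilon\le1/5$.

*Proof of (c).* The argument is in the style of the nonconvergence theorems of [P1, BD]. Normalize $\ell$ to have norm one and put $V_n=\ell(z_n-\theta)$. There are $\mathcal F_n$-measurable matrices $A_n$, of norm at most $C_0$, such that $\ell g(z_n)=A_nV_n$. Take $\varepsilon C_0\le1/8$. The products
$$\Pi_{n,j}=(I+\varepsilon\gamma_{j-1}A_{j-1})\cdots(I+\varepsilon\gamma_nA_n)$$
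and their inverses then have norm at most $C(j/n)^{1/8}$. By (5),
$$\sqrt n\,\lim_{j\to\infty}\Pi_{n,j}^{-1}V_j=\sqrt n\,V_n+U_n+U_n',$$
where
$$U_n=\sqrt n\sum_{j\ge n}\gamma_j\Pi_{n,j+1}^{-1}\ell\Delta^{[0]}_{j+1},\qquad U_n'=\sqrt n\sum_{j\ge n}\gamma_j\Pi_{n,j+1}^{-1}\ell\beta_j .$$
The event $\mathcal E$ that this limit vanishes does not depend on $n$. We show that $\mathbb P(\mathcal E)=0$.

Condition on $\mathcal F_{n_0}$, for a fixed $n_0$. The bounds (4) keep their constants, so $\limsup\mathbb E|U_n'|\le C\varepsilon$. Given $\mathcal F_n$, the variable $U_n$ is centered, and its fourth moment is at most $C$ by Burkholder's inequality.

With probability tending to one, every letter has proportion at least $c_0/2$ at time $n$. On this event every letter keeps a proportion at least $c_0/4$ until time $2n$, because no ball is removed. Since $Q(a,b)^{[0]}=\frac12(e_{a_0}+e_{b_0})+O(\varepsilon)$, each $\ell\Delta^{[0]}_{j+1}$ with $n\le j<2n$ then has conditional second moment at least $c$, for small $\varepsilon$ and large $n$. Thus $\mathbb E(|U_n|^2\mid\mathcal F_n)\ge c$.

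Apply the Paley–Zygmund inequality to $|\sqrt nV_n+U_n|^2$. On the same event, whatever the value of $V_n$, it gives
$$\mathbb P\big(|\sqrt nV_n+U_n|\ge c\mid\mathcal F_n\big)\ge c .$$
For small $\varepsilon$, Markov's inequality for $U_n'$ now yields $\mathbb P(\mathcal E\mid\mathcal F_{n_0})\le1-c/2$. This holds for every $n_0$, so $\mathbb P(\mathcal E)=0$ by Lévy's zero-one law.

Hence $\liminf n^{1/8}|V_n|>0$ almost surely. Relative to $|V_n|$, the error in (6) and the difference $z(t)-z_n$ are $O(n^{-5/24})=O(e^{-t})$. ∎

### 4.2 A Differential Equation That Evaluates Limits

A *program* is an integer $\mathsf p$, read as the code of an algorithm. We call it *total* if it lists an infinite sequence $f_1,f_2,\dots$ of continuous piecewise affine functions on $\mathbb R$, each described by finitely many rationals.

The next lemma belongs to the theory of computation by polynomial differential equations [GCB], and its first step uses Branicky's two-phase iteration [Br]. We give a proof because we need rational coefficients, a real parameter and a bounded solution.

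**Lemma 2.** *From any program $\mathsf p$ one can compute a rational polynomial map $G(Y,\xi)$, whose dimension and degree bound do not depend on $\mathsf p$, with the following property. Suppose that $\mathsf p$ is total, $\xi\in\mathbb R$, and $(f_n(\xi))$ is bounded. Then the solution of*
$$dY/dT=G(Y,\xi),\qquad Y(0)=0,$$
*is bounded on $[0,\infty)$. Moreover, $\bar w_\xi(T)=T^{-1}\int_0^TY_1$ has the same lower and upper limits as $f_n(\xi)$.*

*Proof.* *Step 1: a counter machine.* Consider a machine with lines $1,\dots,n_*$ and finitely many nonnegative counters. At line $j$ it emits a symbol, possibly blank, and adds $\delta_{ji}\in\{-1,0,1\}$ to counter $i$. It then moves to a line $\mathrm{nx}(j,I)$, where $I$ is the set of counters equal to zero. Such machines are universal [Mi]. We fix one that, started at line 1 with counters $(\mathsf p,0,\dots,0)$, emits the sequence described in Step 3.

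Let $\omega=e^{is}$. On the compact set where $|\omega|=1$, $p,q\in[0,n_*+1]$ and $v_i\in[0,2]$, choose continuous functions as follows.

- The function $\widetilde{\mathrm{nx}}(q,v)$ takes values in $[1,n_*]$. It equals $\mathrm{nx}(j,I)$ when $|q-j|\le\frac14$, $v_i\ge\frac12$ for $i\in I$, and $v_i\le\frac14$ for $i\notin I$.
- The complex function $\Xi_i^0(\omega,p)$ equals $1$ when $\operatorname{Im}\omega\le0$. It equals $\omega^{2\delta_{ji}}$ when $\operatorname{Im}\omega\ge0$ and $|p-j|\le\frac14$.

Choose $K_*$ with $n_*e^{-2K_*}\le10^{-2}$. Take rational polynomials $P_1,P_2,\Xi_i$ within $10^{-3}$ of
$$K_*(\operatorname{Im}\omega)^-(\widetilde{\mathrm{nx}}-p),\qquad K_*(\operatorname{Im}\omega)^+(p-q),\qquad \Xi_i^0,$$
respectively. Consider
$$p'=P_1,\qquad q'=P_2,\qquad v_i'=-v_i\operatorname{Im}(\Xi_i'/\Xi_i),$$
where $\Xi_i'$ is the derivative along the solution. Start with $p=q=1$, and with $v_i$ rational and within one percent of $e^{-2\pi c_i}$, where $c_i$ is the value of counter $i$.

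Suppose that $|p-j|\le\frac1{10}$ at the start of a period of $\omega$, where $j$ is the current line. During the first half-period, $p$ moves by less than $10^{-2}$, $q$ comes within $\frac15$ of $j$, and $\Xi_i$ winds $\delta_{ji}$ times around zero.

The quantity $\log v_i+\arg\Xi_i$ is constant, so errors in the counters do not accumulate. Throughout the second half-period, $v_i$ is therefore within a factor $3/2$ of $e^{-2\pi c_i}$, with $c_i$ updated. During that half-period $q$ moves by less than $10^{-2}$, and $p$ comes within $\frac1{10}$ of the next line. By induction, each period simulates one step.

*Step 2: gates.* For a symbol $\lambda$, let $1_\lambda(s)$ be the indicator of the first halves of the periods in which $\lambda$ is emitted. Choose a rational polynomial $P_\lambda$ that is at least $1$ within $\frac14$ of the lines emitting $\lambda$, and at most $-1$ within $\frac14$ of the other lines. Put
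$$\Gamma=e^{s^2}-1,\qquad \varsigma(x)=\frac1{1+e^{-x}},\qquad \phi_\lambda=\varsigma(\Gamma\sin s)\,\varsigma(\Gamma P_\lambda(p)).$$
Then $|\phi_\lambda-1_\lambda|\le2e^{-\Gamma|\sin s|}$, and hence
$$\int_0^\infty e^{Cs}|\phi_\lambda-1_\lambda|\,ds<\infty\qquad\text{for every }C. \tag{7}$$

*Step 3: arithmetic.* We use five symbols $+,-,\times,\downarrow,\circ$ and the equations
$$A'=\phi_+-\phi_-+(\xi\phi_\times-\phi_\downarrow)A,\qquad w'=\phi_\circ(A-w),\qquad A(0)=w(0)=0 .$$
Both $A$ and $w$ grow at most exponentially.

Let $A^0$ solve the first equation with $1_\lambda$ in place of $\phi_\lambda$. The symbols $\pm$ add $\pm\pi$ to $A^0$, while $\times$ and $\downarrow$ multiply it by $e^{\pi\xi}$ and $e^{-\pi}$. Variation of constants and (7) give
$$A-A^0=O(\Pi^0),\qquad \Pi^0(s)=\exp\int_0^s(\xi1_\times-1_\downarrow).$$

By the Weierstrass theorem there are an integer $l\ge0$ and a polynomial $P\in\mathbb Z[X]$ such that $|\pi e^{-\pi l}P(e^{\pi x})-f_n(x)|<1/n$ on $[-n,n]$. The machine finds such a pair by search. Horner's scheme, followed by $l$ symbols $\downarrow$, is a word $H_n$ that takes $A^0=0$ to $\pi e^{-\pi l}P(e^{\pi\xi})$.

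The $n$-th block emitted by the machine is
$$\downarrow^{\,nl_n}\ H_n\ \circ^{\,n},$$
where $l_n$ is one plus the total length of $H_n$ and of the earlier blocks. Blanks may occur anywhere and are not counted.

After $H_n$, both $\Pi^0$ and the contribution of the earlier blocks to $A^0$ are at most $e^{Cl_n-\pi nl_n}$, which tends to zero. Thus $A=f_n(\xi)+o(1)$ while the symbols $\circ^{\,n}$ are emitted.

By (7), $w'=1_\circ(A-w)$ up to an integrable term. So $w$ is bounded and uniformly continuous. It ends block $n$ at $f_n(\xi)+o(1)$, and between two such times it stays between the two values, up to $o(1)$. It therefore has the same lower and upper limits as $f_n(\xi)$.

*Step 4: a bounded polynomial system.* Take as variables $s,\Gamma,\omega,p,q,v_i,|\Xi_i|^{-2},A,w$ and the logistic factors in the gates. Since $\varsigma'=\varsigma(1-\varsigma)$, they solve a fixed rational polynomial system with parameter $\xi$. The initial values are rational, and only $v_1(0)$ depends on $\mathsf p$. All the variables are $O(e^{s^2})$.

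Let $Y$ consist of $Y_1=w$, of $e^{-s^2}$, and of all these variables multiplied by $e^{-s^2}$. Then $Y$ is bounded. For a fixed large integer $j_0$, it solves a polynomial system in the time $T$ defined by $dT=e^{j_0s^2}ds$. Translate its initial value to zero; this does not change $Y_1$.

The weight $e^{j_0s^2}$ concentrates at the right endpoint of the interval of integration. By uniform continuity, $\bar w_\xi(T(s))-w(s)\to0$. ∎

## 5 Proof of Limit Theorems

### 5.1 Construction of the Urns

Fix a program $\mathsf p$ and let $G$ be given by Lemma 2. Let $J\ge13$ bound its degree for every $\mathsf p$. Let $u$ be a real variable and put $r=u^2$. For $v=(\xi,\omega,L,\Lambda,Y,a,y)$, with $\omega\in\mathbb C$, define a polynomial field $V(v,u)$ by the right sides of
$$\begin{aligned}
\xi'&=0, &\omega'&=i\Omega\omega,\quad\text{where }\Omega=(\operatorname{Im}\omega)^2+r^8,\\
L'&=r^6, &\Lambda'&=L-\Lambda^3,\\
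Y'&=\Omega\Lambda\,G(Y,\xi)-r^3(1+|Y|^{2J})Y,\quad&&\\
a'&=r\,\Omega\,(Y_1-a), &y'&=ua-ry^3 .
\end{aligned} \tag{8}$$

The roles of the variables are as follows. The variable $u$ will tend slowly to zero, and $\xi$ will freeze at a random value. The oscillator $\omega$ almost stops whenever it meets the real axis, and $Y$ is then reset to zero. Between two stops, $Y$ runs the equation of Lemma 2 for a time close to $\pi\Lambda$, which grows slowly. The variable $a$ averages the result, and $y$ makes it the leading term of the fluctuations.

Put $x=(u,uv)\in\mathbb R^D$. Fix an integer $k$, independent of $\mathsf p$, such that $2(k-6)$ is at least the degree of $V$ in $v$. Then
$$F(x)=\big(0,\ u\,r^{k-6}V(v,u)\big)-r^kx$$
is a polynomial in $x$. It is divisible by $u$ and has no linear term. For any vector $x$, let $\bar x$ be $x$ followed by the coordinate $-\sum_i x_i$.

**System I.** There are $D+1$ letters, $\theta$ is the barycenter, and $z=\theta+\bar x$. With $B=\prod_{i\le D+1}(z_i/\theta_i)$, the field $g$ is
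$$\dot x=BF(x)-(1-B)^{4k+4}x . \tag{9}$$

**System II.** We add three letters and fix rationals $\kappa,b\in(0,1)$. Put $\theta_i=\kappa/(D+1)$ for the old letters and $\theta_i=(1-\kappa)/3$ for the new ones. We use coordinates $(x,\zeta,\sigma)\in\mathbb R^D\times\mathbb R^2\times\mathbb R$ given by
$$z=\theta+\Big(\bar x+\tfrac{\sigma}{D+1}\mathbf 1,\ \ \bar\zeta-\tfrac\sigma3\mathbf 1\Big).$$
Let $B$ and $B_*$ be the products of $z_i/\theta_i$ over the old and the new letters, respectively. When $\sigma=0$, write $H(\zeta)$ for the value of $B_*$ and $p(\zeta)$ for the proportion of the first new letter. The field $g$ consists of (9) and
$$\dot\sigma=-\sigma,\qquad \dot\zeta=-\zeta+B_*\Big(\frac\zeta b+r\big(a-p(\zeta)\big)\nabla^\perp H(\zeta)\Big), \tag{10}$$
where $\nabla^\perp H=(\partial_2H,-\partial_1H)$. Note that $ra=u\cdot ua$ is a polynomial in $x$.

In each group of letters, $g-(\theta-z)$ has sum zero and is divisible by the product of the $z_i$ of that group. Both systems therefore have the form (2), with $K$ independent of $\mathsf p,\kappa,b$.

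Put $\rho=-Br^k-(1-B)^{4k+4}$. Under (9), the linear forms $u$ and $u\xi-cu$, for $c\in\mathbb R$, satisfy $\dot\ell=\rho\ell$. The complex coordinate $u\omega$ satisfies the same equation with the polynomial multiplier $\rho+iBr^{k-6}\Omega$. Also $\nabla H(0)=0$, so $|\dot\zeta|\le C|\zeta|$. We can thus compute one $C_0$ for which all these forms, and the coordinate $\zeta$, are admissible.

Let $\mathcal U^{\rm I}_{\mathsf p}$ and $\mathcal U^{\rm II}_{\mathsf p}$ be the urns given by Lemma 1. Their numbers of colors, $d$ and $d'$, are absolute constants. Their rules are computed from $\mathsf p$ without running it. From now on all variables are evaluated along the path $z(t)$ of Lemma 1.

### 5.2 The Urn Runs the Program

**Proposition 3.** *For either urn, every program and every initial composition, the following hold almost surely.*

*(a) We have $x\to0$, $r\sim(2kt)^{-1/k}$, $L\sim(\log t)/(2k)$ and $\Lambda\sim L^{1/3}$. The modulus $|\omega|$ has a finite positive limit. The variable $\xi$ has a finite limit $\xi_\infty$, whose law has no atoms.*

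*(b) If $\mathsf p$ is total and $(f_n(\xi_\infty))$ is bounded, then $Y$ and $a$ are bounded, and*
$$a(t)=\bar w_{\xi_\infty}\Big(\pi\Big(\frac{\log t}{2k}\Big)^{1/3}\Big)+o(1). \tag{11}$$
*In particular, $a$ has the same lower and upper limits as $f_n(\xi_\infty)$, and its oscillation on $[t,2t]$ tends to zero.*

*Proof.* *Step 1: convergence to zero.* In System II, Lemma 1(b) gives $\sigma=O(e^{-t/2})$. In System I put $\sigma=0$. By the inequality of arithmetic and geometric means, $B<1$ when $\sigma=0$ and $x\ne0$. So $(1-B)^{4k+4}$ is bounded away from zero when $|x|$ is bounded away from zero and $\sigma$ is small.

For any path in the simplex that solves (9) with an additive error $\eta(t)$,
$$\frac{d|u|}{dt}\le-(1-B)^{4k+4}|u|+|\eta|,\qquad \frac{d|x|}{dt}\le C|u|-(1-B)^{4k+4}|x|+|\eta|. \tag{12}$$
If $\eta$ is integrable, the first inequality gives $u\to0$, and the second then gives $x\to0$. Hence $B\to1$ and $\rho\to0$.

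*Step 2: the ratios.* By Lemma 1(c), $u$ is eventually nonzero and
$$\frac{d}{dt}\log|u|=\rho+O(e^{-t}). \tag{13}$$
Thus $|u|=e^{-o(t)}$, and $|u|$ is nonincreasing up to a constant factor.

Define a new time by $d\tau=Br^{k-6}dt$. The radial term $\rho x$ in (9) cancels in the ratios $v$. Consequently $v$ solves (8) in the time $\tau$, up to errors that are $O(e^{-t/2})$ in either time scale. Such errors are smaller than every power of $r$, and we call them negligible. In particular $\xi=\xi_\infty+O(e^{-t/2})$.

Equation (13) also holds almost surely for $u\omega$, and for $u\xi-cu$ with any fixed $c$. Subtracting, we see that $\log|\omega|$ and $\log|\xi-c|$ have finite limits. Hence $\lim|\omega|\in(0,\infty)$ and $\mathbb P(\xi_\infty=c)=0$.

*Step 3: a priori bounds.* We use the following comparison. Suppose that $d|f|/dt\le O(e^{-t/2})$ whenever $|f|\ge M(t)$, where $M\ge1$ is nondecreasing up to a constant factor. Then $f=O(M)$.

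Since $0\le Br^k\le-\rho$, (13) gives $L=O(\log(1/|u|))$. The comparison gives the same bound for $\Lambda$.

If $|Y|\ge|u|^{-1/2}$, then $r^3|Y|^{J+1}\ge1/|u|$, so the damping term in the equation for $Y$ dominates. Hence $Y=O(|u|^{-1/2})$. The same bound follows for $a$, and then for $y$, whose modulus decreases when $|y|^3\ge|a/u|$.

Thus $x=O(r^{1/4})$ and $(1-B)^{4k+4}=O(r^{k+1})$. Now (13) reads $\dot r=-(2+o(1))r^{k+1}$, which gives the asymptotics of $r$ and $L$. It also gives $\tau\to\infty$ and $dr/d\tau=O(r^7)$. Since $L\to\infty$ and $dL/d\tau\to0$, the equation for $\Lambda$ gives $\Lambda-L^{1/3}\to0$. This proves (a).

*Step 4: the resets.* From here on, durations are measured in $\tau$. The argument $\psi$ of $\omega$ satisfies
$$\psi'=(1+o(1))\,\Omega\asymp\sin^2\psi+r^8 .$$
Because $r'=O(r^7)$, a half-turn takes a time $\asymp r^{-4}$. During it, $r$ and $\Lambda$ change by factors $1+o(1)$. Let $r_j,\Lambda_j$ be their values when $\psi=j\pi$.

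We call the interval where $|\psi-j\pi|\le r_j^2$ the $j$-th *stop*, and the interval between it and the next stop the $j$-th *run*. Integrating $d\psi/(\sin^2\psi+r^8)$ shows that the stop lasts at least $cr_j^{-4}$ and the run at most $Cr_j^{-2}$.

During a stop $\Omega\le Cr_j^4$. Since $|G|\le C(1+|Y|^J)$ and $r_j\Lambda_j\to0$, for large $j$ we have
$$|Y|'\le Cr_j^4\Lambda_j-\tfrac12r_j^3|Y| . \tag{14}$$
So during the stop, $|Y|$ never exceeds the larger of its entry value and $Cr_j\Lambda_j$. By Step 3 the entry value is $O(r_j^{-1/4})$. At the end of the stop, therefore,
$$|Y|\le Cr_j\Lambda_j+Ce^{-c/r_j}r_j^{-1/4}=O(r_j\Lambda_j).$$

*Step 5: the runs.* Assume the hypothesis of (b), and let $Y^*$ be the bounded solution of Lemma 2 with parameter $\xi_\infty$. On the $j$-th run put $T=\int\Omega\Lambda\,d\tau$, counted from the start of the run. Then $dT=(1+o(1))\Lambda_j\,d\psi$, and $T$ ends at $(\pi+o(1))\Lambda_j$.

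As long as $|Y-Y^*(T)|\le1$, the map $G$ has a Lipschitz constant independent of $j$. On that interval the damping term contributes at most $Cr_j^3\cdot r_j^{-2}$ in total. Gronwall's lemma gives
$$|Y-Y^*(T)|\le Cr_j\Lambda_je^{C\Lambda_j}.$$
The right side tends to zero, because $\Lambda_j=O((\log(1/r_j))^{1/3})$. The estimate therefore holds on the whole run for large $j$.

With (14), this shows that $Y$ is bounded, and hence so is $a$. Since $|\bar w_{\xi_\infty}'(T)|\le C/T$, we also obtain
$$\frac1\pi\int_{j\pi}^{(j+1)\pi}Y_1\,d\psi=\bar w_{\xi_\infty}(\pi\Lambda_j)+o(1).$$

*Step 6: averaging.* The values $a_j$ of $a$ at $\psi=j\pi$ satisfy
$$a_{j+1}=a_j+\pi r_j\big(\bar w_{\xi_\infty}(\pi\Lambda_j)-a_j+o(1)\big),$$
and $a$ moves by $O(r_j)$ in between.

Consider the half-turns that take place between the times $t/2$ and $t$. For all of them, $\bar w_{\xi_\infty}(\pi\Lambda_j)$ equals the first term on the right of (11), up to $o(1)$. Over these half-turns,
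$$\sum r_j\asymp\int r^5\,d\tau\asymp\int_{t/2}^tr(t')^{k-1}dt'\longrightarrow\infty .$$
This proves (11). The last assertion follows from Lemma 2 and the bound on $\bar w_{\xi_\infty}'$. ∎

### 5.3 Prescribing the Law

The law of $\xi_\infty$ is not explicit, and it depends on the whole rule, hence on $\mathsf p$. We resolve this circularity with Kleene's recursion theorem [Ro]: for every computable map $\Psi$ from programs to programs, some program $\mathsf p$ has the same output as $\Psi(\mathsf p)$.

**Lemma 4.** *Consider either family of urns, started with one ball of each color. Let $\mu_{\mathsf p,n}$ be finite rational laws, computable from $(\mathsf p,n)$, that converge weakly to a law $\mu_{\mathsf p}$ for each $\mathsf p$. Then there is a total program $\mathsf p$ such that, in the urn $\mathcal U_{\mathsf p}$, the sequence $f_n(\xi_\infty)$ converges almost surely to a variable with law $\mu_{\mathsf p}$.*

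*Proof.* In $\mathcal U_{\mathsf p}$, let $\xi_n$ be the ratio $x_2/x_1$ evaluated at $Z_n^{[0]}$, with $\xi_n=0$ if $x_1=0$. It takes finitely many rational values, and its distribution function $\Phi_n$ can be computed from $(\mathsf p,n)$.

Lemma 1(b) and $|u|=e^{-o(t)}$ give $\xi_n\to\xi_\infty$ almost surely. The distribution function $\Phi$ of $\xi_\infty$ is continuous by Proposition 3(a). Hence $\Phi_n\to\Phi$ uniformly.

Let $q_n$ and $q$ be the quantile functions of $\mu_{\mathsf p,n}$ and $\mu_{\mathsf p}$, with $q_n(0)$ the smallest atom. Let $\Psi(\mathsf p)$ list the functions
$$f_n(s)=n\int_s^{s+1/n}q_n(\Phi_n(s'))\,ds' .$$
They are continuous and piecewise affine with rational data, so $\Psi(\mathsf p)$ is total for every $\mathsf p$. Moreover, $f_n(s)\to q(\Phi(s))$ whenever $\Phi(s)\in(0,1)$ is a continuity point of $q$.

The variable $\Phi(\xi_\infty)$ is uniform on $(0,1)$. So $f_n(\xi_\infty)\to q(\Phi(\xi_\infty))$ almost surely, and this limit has law $\mu_{\mathsf p}$. Take $\mathsf p$ with the same output as $\Psi(\mathsf p)$. ∎

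### 5.4 Proof of Theorem 1

For 2 ⇒ 3, take $c=\mathbf v/|\mathbf v|^2$. For 3 ⇒ 1, compute the finite law of $Z_n$ and round the values of $a_n(\langle c,Z_n\rangle-b_n)$ to rationals within $1/n$.

We prove 1 ⇒ 2 with System I. The point $\Theta=\iota(\theta)$ is the barycenter of $\mathcal S_d$. By Lemma 1(a), a solution of $X'=h(X)$ gives, after a linear change of time, a solution of (9) with an error satisfying $\int|\eta|\le C\|E(0)\|$.

The inequalities (12) show that $x\to0$. They also show that $u$, and then $x$, stay small if $x(0)$ and $E(0)$ are small. Thus $\Theta$ is globally asymptotically stable, and so it is the only zero of $h$. It is a touch point because $Dg(\theta)=0$ and $h\circ\iota=\varepsilon\,D\iota\,g$.

Let $\varepsilon=\varepsilon(\mathsf p)$ be the constant of Lemma 1, and let $\mu_{\mathsf p}$ be the image of $\mu$ under $w\mapsto(2k\varepsilon)^{1/k}w^3$. Since $\mu$ is limit computable, Lemma 4 applies. For the resulting program, Proposition 3 gives
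$$a\to a_\infty=(2k\varepsilon)^{1/k}W^3\quad\text{almost surely},\qquad W\sim\mu .$$

Put $\tilde y=u^{1/3}y$, with the real cube root. By (8) and (13), up to a negligible error,
$$d\tilde y/d\tau=r^{2/3}(a-\tilde y^3)+O(r^6)\,\tilde y .$$
Since $\int r^{2/3}d\tau=\infty$, we get $\tilde y\to a_\infty^{1/3}$.

The last coordinate of $x$ is $uy=r^{1/3}\tilde y$. By Proposition 3, the other coordinates are $O(r^{1/2}\log t)=o(r^{1/3})$. As $r(t_n)\sim(2k\varepsilon\log n)^{-1/k}$,
$$(\log n)^{1/(3k)}\,x(t_n)\longrightarrow We_D .$$
Lemma 1(b) now gives the theorem, with $\alpha=1/(3k)$ and $\mathbf v=D\iota(\theta)(e_D-e_{D+1})$. ∎

### 5.5 Proof of Theorem 2

We use System II, and let $\mathcal C$ be the set of words that begin with the first new letter.

The function $\log H$ is strictly concave on the open triangle of proportions of the new letters, with its maximum at $0$. So $\{H=b\}$ is a strictly convex curve around $0$. Let $p_b(\vartheta)$ be the value of $p$ at the point of this curve with polar angle $\vartheta$. It takes each value at most twice per turn. Its range is an interval that increases to $(0,1-\kappa)$ as $b\downarrow0$.

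Given a compact interval $I\subset(0,1)$, choose $\kappa$ and $b$ so that $I$ lies in the interior of this range.

**Lemma 5.** *Let $\mathsf p$ be total, and consider $\mathcal U^{\rm II}_{\mathsf p}$ with any initial composition. The following holds almost surely on the event that $(f_n(\xi_\infty))$ is bounded and has all its limit points in $I$. The vector $Z_n$ converges if and only if $f_n(\xi_\infty)$ converges, and then $\lim Z_n(\mathcal C)=\lim f_n(\xi_\infty)$.*

*Proof.* On compact subsets of the open triangle,
$$-\zeta\cdot\nabla H=H\sum_i\frac{(z_i-\theta_i)^2}{z_i\theta_i}\asymp|\zeta|^2\asymp1-H,$$
where the sum is over the new letters and $\sigma=0$.

By Lemma 1(b) and (c), $\zeta$ eventually stays in such a subset and is nonzero. It solves (10) with $H$ in place of $B_*$, up to an error $O(e^{-t/2}|\zeta|)$. Writing $\vartheta$ for its polar angle, we find
$$\dot H=c_1(t)(1-H)\big(b-H+o(1)\big),\qquad \dot\vartheta=c_2(t)\,r\,\big(a-p(\zeta)+o(1)\big),$$
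with $c_1,c_2\asymp1$. Since $H<1$, the first equation gives $H\to b$. The second then becomes
$$\dot\vartheta=c_2(t)\,r\,\big(a-p_b(\vartheta)+o(1)\big). \tag{15}$$

Suppose that $f_n(\xi_\infty)\to W\in I$, so that $a\to W$. If $p_b(\vartheta_0)\ne W$, then after some time the levels $\vartheta_0+2\pi\mathbb Z$ can be crossed only in the direction given by the sign of $W-p_b(\vartheta_0)$. Both signs occur, so $\vartheta$ is bounded. Such levels are dense, so $\vartheta$ converges. As $\int r\,dt=\infty$, its limit satisfies $p_b(\vartheta)=W$. Hence $z(t)$ and $Z_n$ converge, and $Z_n(\mathcal C)\to W$.

Conversely, if $Z_n$ converges, then $\vartheta$ has a limit $\vartheta_\infty$. The oscillation of $a$ on $[t,2t]$ tends to zero, while $\int_t^{2t}r\to\infty$. So (15) forces $a\to p_b(\vartheta_\infty)$. By Proposition 3(b), $f_n(\xi_\infty)$ converges. ∎

For 1 ⇒ 2, choose $I$ containing the support of $\mu$. Apply Lemma 4 with $\mu_{\mathsf p}=\mu$, and then Lemma 5.

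The implication 2 ⇒ 3 is immediate. For 3 ⇒ 1, the law is limit computable as in Theorem 1. Every color receives a ball at every step, so the support lies in $[1/S,1-1/S]$. ∎

## 6 Proofs of Theorem 3 and Corollary 4

### 6.1 Proof of Theorem 3

The sequence $Z_n$ converges almost surely if and only if
$$\forall j\ \ \exists n\ \ \forall n'\ge n:\qquad \mathbb P\Big(\max_{n\le i\le n'}|Z_i-Z_n|>1/j\Big)\le1/j .$$
The final inequality is decidable, so the set of convergent rules is $\Pi^0_3$.

Let $\mathcal A$ be any $\Pi^0_3$ set. By a standard normal form [Ro], there is a decidable relation $\mathcal R$ such that $l\in\mathcal A$ if and only if, for every $i$, only finitely many $j$ satisfy $\mathcal R(l,i,j)$.

Enumerate the pairs $(i_n,j_n)$ of nonnegative integers without repetition. Define constant functions by $f_{2n-1}=\frac12$ and
$$f_{2n}=\tfrac12+2^{-i_n-2}\,\mathbf 1_{\mathcal R(l,i_n,j_n)} .$$
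This sequence lies in $I=[\frac12,\frac34]$, and it converges exactly when $l\in\mathcal A$.

A program $\mathsf p$ listing it, and hence the rule of $\mathcal U^{\rm II}_{\mathsf p}$, can be computed from $l$. By Lemma 5, from every initial composition, this urn converges with probability one if $l\in\mathcal A$ and with probability zero otherwise. ∎

### 6.2 Proof of Corollary 4

Apply Lemma 5 to a computable sequence of rational constants $f_n\to\beta$. This gives the first assertion.

Suppose that $a_n(Z_n(\mathcal C)-\beta)$ is tight, where $a_n\to\infty$ is computable. Let $m_n$ be the smallest median of $Z_n(\mathcal C)$. It is a computable sequence of rationals, and tightness gives an integer $C$ with $|m_n-\beta|\le C/a_n$ for all large $n$. So $\beta$ can be computed to any precision. ∎

## 7 Examples

### 7.1 Fluctuations at a Touch Point

The Cauchy law, the Poisson law with mean one and the uniform law on the middle-third Cantor set are limit computable. So the limit variable of a positive urn can have no mean, be integer valued, or be singular continuous. By Theorem 1, all three cases occur with the same equilibrium, normalization and direction.

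### 7.2 Limits of the Proportions

In a positive urn with one draw or with two colors, the limit proportions are algebraic numbers. By Corollary 4, with two draws and $d'$ colors one can have $Z_n(\mathcal C)\to1/\pi$ almost surely.

One can also take $\beta=\sum_{l\in\mathcal H}4^{-l-1}$, where $\mathcal H$ is the halting set. This number is limit computable but not computable. The corresponding urn obeys a strong law with a deterministic limit, yet no computable sequence tending to zero bounds the order of its error in probability.

## 8 Discussion

We have characterized the limit laws of urns with multiple drawings under computable normalization. For the question on touch points raised in [LT], the conclusion is that balance, positivity, and uniqueness and global stability of the equilibrium impose no condition on the limit law beyond limit computability. A theorem asserting moments or continuity must use further hypotheses.

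The results have three limitations. The numbers $d$ and $d'$ are very large, and we have not estimated them. The rules in Theorems 1 and 2 are designed for the stated initial composition and the chosen sampling scheme. Finally, our equilibria are degenerate, so the theorems say nothing about the laws of the limit variables at the nondegenerate equilibria treated in [LT]. It would be interesting to find the smallest number of colors for which Theorems 1–3 hold.
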